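# Learning Without Training from Noisy Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mhaskar and O'Dowd approximate a function on an unknown $q$-dimensional submanifold of $\mathbb S^Q$ by a single kernel average. Their theorem requires smoothness $\gamma<2$ and exact inputs, and its constants depend on $Q$. We remove all three restrictions. With exact inputs, their construction attains the optimal rate for every $\gamma>0$ on manifolds of class $C^{\max(\gamma,1+\gamma/2)}$. When each input coordinate carries Gaussian noise of standard deviation $\sigma\le1$, we correct the kernel explicitly and obtain bounds independent of $Q$. A matching lower bound shows that, up to a constant, no method has a better guarantee valid in all ambient dimensions.

## 1. Introduction

Let $(y_j,z_j)$, $j=1,\dots,M$, be independent samples from an unknown distribution $\tau$, where $|z_j|\le 1$ and the $y_j$ lie on an unknown $q$-dimensional submanifold $\mathbb X$ of the unit sphere $\mathbb S^Q\subset\mathbb R^{Q+1}$. We wish to recover $f(y)=\mathbb E_\tau(z\mid y)$ on $\mathbb X$.

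The main theorem of O'Dowd's dissertation [1, Theorem 2.5.1], obtained with Mhaskar [2], concerns the average
$$\frac1M\sum_{j=1}^M z_j\Phi_{n,q}(x\cdot y_j),\tag{1.1}$$
where $\Phi_{n,q}$ is a localized polynomial of degree $<n$. Let $f_0$ be the density of the inputs. If $ff_0$ has smoothness $\gamma<2$ and $M\gtrsim n^{q+2\gamma}\log(n/\delta)$, then (1.1) approximates $ff_0$ uniformly to within $O(n^{-\gamma})$ with probability $1-\delta$. The sample size required by the proof grows with $Q$. Noisy inputs appear in the experiments of [1, Section 2.6.2], where it is noted that the theory does not cover them.

In this paper only the data
$$\mathcal D=\{(\tilde y_j,z_j)\}_{j=1}^M,\qquad \tilde y_j=y_j+\sigma\xi_j,\tag{1.2}$$
are observed. The $\xi_j$ are standard Gaussian vectors in $\mathbb R^{Q+1}$, independent of each other and of the samples, and $\sigma\in[0,1]$ is known. The cost of the noise turns out to be measured by
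$$\Lambda(n)=n\log\bigl(1+(\sigma^2n)^{1/3}\bigr),\qquad n>0.\tag{1.3}$$

**Theorem 1.1 (Informal statement).** *Let $f$ have smoothness $\gamma>0$, and let $N$ be the positive solution of*
$$N^{q+2\gamma}e^{\Lambda(N)}=\frac{M}{\log(1/\delta)}.\tag{1.4}$$
*A quotient of two explicit kernel averages approximates $f$ to within $cN^{-\gamma}$ with probability $1-\delta$. This holds at each point of $\mathbb X$, and uniformly on $\mathbb X$ if $\delta\le1/M$. The constant does not depend on $Q$ or $\sigma$. For large $Q$, no estimator improves on this by more than a constant factor.*

The precise statements are Theorem 5.1, Corollary 5.1 and Theorem 5.2. We point out four features.

1. For $\sigma=0$ our average is exactly (1.1). Thus the restriction $\gamma<2$ can be dropped without changing the construction.
2. For $\gamma\ge2$, the manifold needs to be only as smooth as the function.
3. The noiseless rate persists as long as $\sigma\lesssim N^{-2}$. Since $Q$ is arbitrary, the noise vectors may then be much longer than the diameter of $\mathbb X$.
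4. There is no optimization, and no estimation of charts, tangent spaces or eigenfunctions.

Section 2 compares the results with earlier work, and Section 3 outlines the argument. Section 4 contains background. The results are stated in Section 5, made explicit in three regimes in Section 6, and proved in Section 7.

## 2. Related Ideas

For exact inputs, smoothness beyond $2$ has been reached by other methods. Examples are the Gaussian kernel methods of Hamm and Steinwart [3], of Tang, Wu, Cheng and Dunson [4], and of Lei, Shi and Yuan [5].

The closest result for a plain kernel average is that of Berenfeld and Hoffmann [6]. For a density of smoothness $\gamma$ on a $C^s$ manifold, they obtain the pointwise rate corresponding to smoothness $\min(\gamma,s-1)$. They ask whether the limitation caused by the manifold is real, and settle this for curves. Divol [7], whose constants are independent of the ambient dimension, also assumes $\gamma\le s-1$. For $s\ge2$ our argument gives $\min(\gamma,s)$. It uses an expansion of the volume of small extrinsic balls, of the kind studied for smooth submanifolds by Karp and Pinsky [8].

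For noisy inputs, [7] allows small perturbations normal to the manifold. Genovese et al. [9] and Qiao and Yao [10] estimate the manifold itself under Gaussian noise in a fixed ambient dimension. Landa and Cheng [11] prove consistency of a density estimator under general high-dimensional noise of size at most of order $Q^{-1/4}(\log Q)^{-1/2}$ in each direction. Their work exploits, as ours does, the stability of inner products under such noise. For a related distribution estimation problem, Tang and Yang [12] leave the minimax rate in terms of sample size and noise level to future work. We know of no earlier matching bounds for the model (1.2).

Several of our tools come from deconvolution. Fan and Truong [13] found the logarithmic rates for regression with a fixed Gaussian error on the line, and Meister [14] showed that compact support improves Gaussian deconvolution rates. Removing Gaussian noise by adding imaginary noise is a device of Stefanski [15]. Hermite estimators and lower bounds by moment matching are used by Cai and Low [16] and by Wu and Yang [17]. The second moment method for hiding a low-rank signal is standard for spiked matrices [18]. The exponent (1.3) comes from combining these ideas with localization at an endpoint of $[-1,1]$.

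## 3. An Overview of the Proof

The proof in [1] compares $\mathbb X$ with a tangent sphere point by point, and curvature then causes an error of second order. However, a kernel of the form $\Phi_{n,q}(x\cdot y)$ sees only the integrals of a function over Euclidean balls centered at $x$. We show that, up to $O(r^{q+\gamma})$, these agree with the integrals of a suitable polynomial over balls in $\mathbb S^q$. The kernel reproduces that polynomial exactly. A derivative is saved because the graph function of $\mathbb X$ enters both the distance and the volume element quadratically.

The noise in $x\cdot\tilde y_j$ is a scalar Gaussian, whatever $Q$ is. Because the kernel is a polynomial, the effect of this noise on the mean can be removed exactly. The price in variance is governed by the growth of the kernel in the complex plane.

For the lower bound, we take $\mathbb X$ to be a random equator through $x$. For large $Q$, the components of the inputs orthogonal to $x$ are close in distribution to pure noise. This leaves a scalar deconvolution problem, which we treat using a localized function with many vanishing moments.

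## 4. Background

We write $a\lesssim b$, or $a=O(b)$ for signed quantities, when $|a|\le cb$. We write $a\sim b$ when $a\lesssim b\lesssim a$. Constants may depend on $q$, $\gamma$, the quantities $h,A,r_0,\beta$ introduced below, and fixed auxiliary integers. **They do not depend on $Q,M,n,\sigma,\delta$ or $x$.** The supremum norm on $\mathbb X$ is $\|\cdot\|_{\mathbb X}$.

### 4.1 Localized Kernels

Let $\omega_q$ be the volume of $\mathbb S^q$, with $\omega_0=2$, and let $\mu_q^*$ be the uniform probability measure on $\mathbb S^q$. Let $p_{q,\ell}$ be the orthonormal polynomials for the weight $(1-t^2)^{q/2-1}$ on $[-1,1]$. Fix a smooth $h:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. For integers $n\ge1$, put
$$\Phi_n(t)=\Phi_{n,q}(t)=\frac{\omega_q}{\omega_{q-1}}\sum_{\ell=0}^{n}h(\ell/n)\,p_{q,\ell}(1)p_{q,\ell}(t).$$
Since $|p_{q,\ell}(t)|\le p_{q,\ell}(1)\sim(\ell+1)^{(q-1)/2}$, we have $|\Phi_n|\le\Phi_n(1)\sim n^q$ on $[-1,1]$.

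**Proposition 4.1** ([1, Propositions 2.4.1 and 2.4.2], [2]). *For every integer $m\ge0$,*
$$|\Phi_n(t)|\lesssim n^q\bigl(1+n^2(1-t)\bigr)^{-m},\qquad t\in[-1,1].\tag{4.1}$$
*If $P$ is a polynomial of degree $<n/2$ and $e\in\mathbb S^q$, then $\int\Phi_n(e\cdot y)P(y)\,d\mu_q^*(y)=P(e)$.*

### 4.2 Corrected Kernels

Let $\eta,\eta'$ be independent standard normal variables, and let $\zeta=\eta+i\eta'$. Following [15], define the real polynomial
$$\Phi_n^\sigma(w)=\mathbb E\,\Phi_n(w+i\sigma\eta')=\sum_{j\ge0}\frac{(-\sigma^2/2)^j}{j!}\Phi_n^{(2j)}(w).$$
Rotation invariance gives $\mathbb E\zeta^j=0$ for $j\ge1$. Hence
$$\mathbb E\,\Phi_n^\sigma(t+\sigma\eta)=\mathbb E\,\Phi_n(t+\sigma\zeta)=\Phi_n(t).\tag{4.2}$$
We will also use the elementary bounds
$$\Lambda(n)\le(\sigma n^2)^{2/3},\qquad a\Lambda(n)\le\Lambda(an)\le a^{4/3}\Lambda(n)\quad(a\ge1).\tag{4.3}$$

### 4.3 Classical Inequalities

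**Proposition 4.2.**

(a) (Bernstein's lemma [19, Chapter 4].) *If $P$ is a polynomial of degree $\le d$, $v\in\mathbb C$, and $\rho\ge1$ satisfies $\rho+\rho^{-1}=|v-1|+|v+1|$, then $|P(v)|\le\rho^d\max_{[-1,1]}|P|$.*

(b) (Bernstein's concentration inequality [20, Section 2.8].) *Let $Z_1,\dots,Z_M$ be independent, with $|Z_j|\le K$ and $\mathbb EZ_j^2\le V$. For $L>0$, with probability at least $1-2e^{-L}$,*
$$\Bigl|\frac1M\sum_j(Z_j-\mathbb EZ_j)\Bigr|\lesssim\sqrt{VL/M}+KL/M.$$

(c) (Bretagnolle–Huber [21, Lemma 2.6].) *For probability measures $\mathbf P,\mathbf P'$, we have $\int\min(d\mathbf P,d\mathbf P')\ge\frac12\exp(-\mathrm{KL}(\mathbf P,\mathbf P'))$.*

## 5. Function Approximation on Manifolds

Fix $\gamma>0$, $A\ge1$ and $0<r_0\le1/2$. Let $\mathbb X\subseteq\mathbb S^Q$ be a compact $q$-dimensional $C^1$ submanifold without boundary. Let $\mu$ be its volume measure divided by $\omega_q$, and write $\mathbb B(x,r)=\{y\in\mathbb X:|x-y|\le r\}$.

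**Definition 5.1.** Put $s=\max(\gamma,1+\gamma/2)$. We call $\mathbb X$ **$\gamma$-regular** if $\mu(\mathbb X)\le A$ and, for every $x\in\mathbb X$, there is a map
$$\psi_x(u)=x+U_xu+\varphi_x(u)\in\mathbb X,\qquad u\in\mathbb R^q,\ |u|\le r_0,$$
whose image contains $\mathbb B(x,r_0)$ and which has the following properties.

1. $U_x$ is a linear isometry, and the values of $\varphi_x$ are orthogonal to its range.
2. $\varphi_x(0)=0$ and $D\varphi_x(0)=0$.
3. The partial derivatives of $\varphi_x$ of order $\le\lceil s\rceil-1$ have Euclidean norm at most $A$. Those of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $A$.

Every compact $C^s$ submanifold is $\gamma$-regular for some $A,r_0$. We take $A$ large enough, in terms of $q$ and $\gamma$, that the $q$-dimensional equators of $\mathbb S^Q$ are included.

**Definition 5.2.** For measurable $g:\mathbb X\to\mathbb R$, let $\|g\|_{\gamma,x}$ be the infimum of all $B\ge\|g\|_{\mathbb X}$ such that
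$$|g(\psi_x(u))-P(u)|\le B|u|^\gamma,\qquad|u|\le r_0,$$
for some polynomial $P$ of degree $<\gamma$ with coefficients bounded by $B$. Put $\|g\|_\gamma=\sup_x\|g\|_{\gamma,x}$.

This norm is finite for Hölder functions of order $\gamma$. Writing $[v]_K=\max(-K,\min(v,K))$, we define our approximation by
$$F_n(x)=\frac1M\sum_{j=1}^Mz_j\bigl[\Phi_n^\sigma(x\cdot\tilde y_j)\bigr]_K,\qquad K=\Phi_n(1)\,n^\gamma e^{20\Lambda(n)}.\tag{5.1}$$
The truncation is the usual remedy for heavy tails. For $\sigma=0$ it has no effect, and (5.1) equals (1.1).

**Theorem 5.1.** *Let $\gamma>0$, let $\mathbb X$ be $\gamma$-regular, and let $y$ have distribution $f_0\,d\mu$ with $f_0$ bounded. Let $n\ge1$ and $0<\delta\le1/2$.*

(a) *If $x\in\mathbb X$ and $M\ge n^{q+2\gamma}e^{20\Lambda(n)}\log(1/\delta)$, then with probability at least $1-\delta$,*
$$|F_n(x)-f(x)f_0(x)|\lesssim\frac{\|f_0\|_{\mathbb X}+\|ff_0\|_{\gamma,x}}{n^\gamma}.$$

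(b) *If $M\ge n^{q+2\gamma}e^{21\Lambda(n)}\log(n/\delta)$, then with probability at least $1-\delta$,*
$$\|F_n-ff_0\|_{\mathbb X}\lesssim\frac{\|f_0\|_{\mathbb X}+\|ff_0\|_{\gamma}}{n^\gamma}.$$

*For $\sigma=0$, the term $\|f_0\|_{\mathbb X}$ may be replaced by its square root.*

**Remark 5.1.** In [1], densities are taken with respect to the volume measure of total mass one. With that convention, the limit of (1.1) contains the additional factor $\omega_q/\mathrm{vol}(\mathbb X)$. Our choice of $\mu$ absorbs this factor. The smoothness classes $W_\gamma(\mathbb X)$ of [1] are covered by Remark 7.1.

To recover $f$ itself, let $F_n^1$ be (5.1) with every $z_j$ replaced by $1$. Put $\hat f_n=[F_n/F_n^1]_1$, with value $0$ where $F_n^1=0$.

Fix $\beta>0$ with $\gamma-1\le\beta\le\gamma$. Let $\mathcal P_Q$ be the class of all $\tau$ for which $\mathbb X\subseteq\mathbb S^Q$ is $\gamma$-regular and
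$$|z|\le1,\qquad\|f\|_\gamma\le A,\qquad\|f_0\|_\beta\le A,\qquad f_0\ge1/A.$$
In particular, the density may have one derivative fewer than $f$. In the next two statements, $N$ solves (1.4), and
$$0<\delta\le\frac1{16},\qquad T=\frac M{\log(1/\delta)}\ge3,\qquad n_0=T^{1/(q+2\gamma)}.$$
Then $1\le N\le n_0\le T\le M$.

**Corollary 5.1.** *Let $\tau\in\mathcal P_Q$ and $n=\max(1,\lfloor N/21\rfloor)$. For every $x\in\mathbb X$, with probability at least $1-\delta$,*
$$|\hat f_n(x)-f(x)|\lesssim N^{-\gamma}.$$
*If $\delta\le1/M$, then $\|\hat f_n-f\|_{\mathbb X}\lesssim N^{-\gamma}$ with probability at least $1-\delta$.*

Our second theorem shows that this cannot be improved, with or without training.

**Theorem 5.2.** *Suppose that $\sigma\le n_0^{-2}$ or $Q\ge3q^2M\sigma^{-4}$. Let $x\in\mathbb S^Q$, and let $\hat f$ be any measurable real function of $\mathcal D$. Then there is $\tau\in\mathcal P_Q$, with $\mathbb X$ an equator through $x$ and $f_0\equiv1$, such that*
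$$\operatorname{Prob}\bigl(|\hat f-f(x)|\ge cN^{-\gamma}\bigr)>\delta.$$

If $Q\ge3q^2M^9$, the hypothesis holds for every $\sigma\in[0,1]$. Thus $N^{-\gamma}$ is the exact order of the minimax pointwise error over all ambient dimensions. For $\delta\le1/M$, it is also the exact order of the minimax uniform error.

## 6. Examples

We solve (1.4) in three regimes, which together cover $0\le\sigma\le1$.

| Noise level | Order of the optimal error $N^{-\gamma}$ |
|---|---|
| $\sigma\le n_0^{-2}$ | $T^{-\gamma/(q+2\gamma)}$ |
| $n_0^{-2}\le\sigma\le(\log T)^{-1/2}$ | $\sigma^{\gamma/2}\bigl(\log(e\sigma n_0^2)\bigr)^{-3\gamma/4}$ |
| $(\log T)^{-1/2}\le\sigma\le1$ | $\bigl(\log(e\sigma^2\log T)/\log T\bigr)^{\gamma}$ |

To verify that $N\sim N'$ for a candidate $N'$, it suffices to check
$$N'\lesssim n_0,\qquad1+\Lambda(N')\sim1+\log_+(n_0/N').\tag{6.1}$$
Indeed, $N$ is the zero of the increasing function $\Lambda(n)-(q+2\gamma)\log(n_0/n)$. By (4.3) and (6.1), this function is negative at $N'/a$ and positive at $aN'$ for a large constant $a$.

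**Example 6.1 (Small noise).** Take $N'=n_0$. Then $\Lambda(N')\le1$, so (6.1) holds.

**Example 6.2 (Moderate noise).** Put $\ell=\log(e\sigma n_0^2)$ and $N'=\sigma^{-1/2}\ell^{3/4}$. Since $\sigma^2N'=(\sigma^2\ell)^{3/4}\lesssim1$, we have $\Lambda(N')\sim(\sigma N'^2)^{2/3}=\ell$. Also $\log(n_0/N')=\frac12(\ell-1)-\frac34\log\ell$. This gives (6.1).

**Example 6.3 (Large noise).** Put $v=\sigma^2\log T\in[1,\log T]$ and $N'=\log T/\log(ev)$. Then $\sigma^2N'=v/\log(ev)$, so $\Lambda(N')\sim N'\log(ev)=\log T$. Since $1\le N'\le\log T$, (6.1) follows.

## 7. Proofs

We begin with three consequences of Definition 5.1. First,
$$|\psi_x(u)-x|^2=|u|^2+|\varphi_x(u)|^2\sim|u|^2,\qquad J_x:=\det(I+D\varphi_x^{\mathsf T}D\varphi_x)^{1/2}\sim1,$$
so $\mu(\mathbb B(x,r))\sim r^q$ for $0<r\le2$. Second, by a packing argument, $\mathbb X$ has an $r$-net of $O(r^{-q})$ points. Third, since $1-x\cdot y=|x-y|^2/2$, summation over dyadic annuli gives
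$$\int_{\mathbb X}\bigl(1+n^2(1-x\cdot y)\bigr)^{-q}\,d\mu(y)\lesssim n^{-q},\qquad x\in\mathbb X.\tag{7.1}$$

### 7.1 Kernel Estimates

The first lemma extends the localization bound to the complex plane.

**Lemma 7.1.** *For fixed integers $j,m\ge0$, all $t\in[-1,1]$ and all $w\in\mathbb C$,*
$$|\Phi_n^{(j)}(t+w)|\lesssim n^{q+2j}\bigl(1+n^2(1-t)\bigr)^{-m}\bigl(1+\sqrt{2|w|}\bigr)^{4n}.$$

*Proof.* Put $b=1+\sqrt{2|w|}$. In Proposition 4.2(a) with $v=t+w$, we have $(\rho^{1/2}-\rho^{-1/2})^2\le2|w|$, so $\rho\le b^2$.

Let $j=0$. If $n<4m$, the factor $(1+n^2(1-t))^m$ is bounded, and it suffices to apply Proposition 4.2(a) to $\Phi_n$. If $n\ge4m$, apply it to both $\Phi_n(v)$ and $(n^2(1-v))^m\Phi_n(v)$. By (4.1), this gives
$$(1+n^2|1-t-w|)^m|\Phi_n(t+w)|\lesssim n^qb^{2n+2m}.$$
Now $1+n^2(1-t)\le(1+n^2|1-t-w|)(1+n^2|w|)$, and the binomial theorem gives $(1+n^2|w|)^m\lesssim b^{n+2m}$. Since $3n+4m\le4n$, the case $j=0$ follows.

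For $j\ge1$, use Cauchy's estimate on the circle of radius $n^{-2}$ about $t+w$. On this circle, $b^{4n}$ increases by a factor of at most $(1+\sqrt2/n)^{4n}\lesssim1$. ∎

The next lemma is the source of the function $\Lambda$.

**Lemma 7.2.** *For $k>0$, we have $\mathbb E(1+\sqrt{2\sigma|\zeta|})^k\le2\exp(\frac65\Lambda(k))$.*

*Proof.* Put $b=(\sigma^2k)^{1/3}$. By the arithmetic–geometric mean inequality,
$$\sqrt{2\sigma|\zeta|}=\Bigl((4^{1/3}b)^3\,\frac{|\zeta|^2}k\Bigr)^{1/4}\le\frac65b+\frac{|\zeta|^2}{4k}.$$
Therefore $1+\sqrt{2\sigma|\zeta|}\le(1+b)^{6/5}e^{|\zeta|^2/(4k)}$. Raise this to the power $k$ and use $\mathbb Ee^{|\zeta|^2/4}=2$. ∎

### 7.2 Integral Reconstruction Operator

Define $\mathcal I_n(g)(x)=\int_{\mathbb X}\Phi_n(x\cdot y)g(y)\,d\mu(y)$. By (4.1) and (7.1),
$$\|\mathcal I_n(g)\|_{\mathbb X}\lesssim\|g\|_{\mathbb X}.\tag{7.2}$$

**Theorem 7.1.** *If $\mathbb X$ is $\gamma$-regular, $x\in\mathbb X$ and $n\ge1$, then*
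$$|\mathcal I_n(g)(x)-g(x)|\lesssim n^{-\gamma}\|g\|_{\gamma,x}.$$

The geometry enters through the following lemma.

**Lemma 7.3.** *Let $\|g\|_{\gamma,x}\le1$. There are numbers $a_j=O(1)$, with $a_0=g(x)\omega_{q-1}/(q\omega_q)$, such that*
$$V(r):=\int_{\mathbb B(x,r)}g\,d\mu=\sum_{0\le j<\gamma/2}a_jr^{q+2j}+O(r^{q+\gamma}),\qquad0\le r\le2.$$

*Proof.* Since $|V|\le A$, it suffices to consider $r$ below a small constant. We omit the subscript $x$.

*Step 1: reduction to polynomials.* Let $\varphi_0$ be the Taylor polynomial of $\varphi$ at $0$ of degree $\lceil s\rceil-1$. Then
$$|\varphi-\varphi_0|\lesssim|u|^s,\quad|D\varphi-D\varphi_0|\lesssim|u|^{s-1},\quad|\varphi_0|\lesssim|u|^2,\quad|D\varphi_0|\lesssim|u|.$$
If $\gamma\le2$, then $\varphi_0=0$ and $2s=\gamma+2$. If $\gamma>2$, then $s=\gamma$. In both cases, with $R=|\varphi_0|^2$,
$$|\varphi|^2=R+O(|u|^{\gamma+2}),\qquad D\varphi^{\mathsf T}D\varphi=D\varphi_0^{\mathsf T}D\varphi_0+O(|u|^\gamma).\tag{7.3}$$

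The coefficients of $R$ and of the $q\times q$ matrix $D\varphi_0^{\mathsf T}D\varphi_0$ are sums of boundedly many inner products of bounded vectors. They are therefore bounded independently of $Q$. The polynomial $\det(I+D\varphi_0^{\mathsf T}D\varphi_0)$ is at least $1$, so its square root has bounded derivatives of each fixed order on $|u|\le r_0$. Consequently,
$$g(\psi(u))J(u)=P(u)+O(|u|^\gamma)\tag{7.4}$$
for a polynomial $P$ of degree $<\gamma$ with bounded coefficients and $P(0)=g(x)$.

*Step 2: the polynomial model.* Let $\Omega_0(r)=\{u:|u|^2+R(u)\le r^2\}$. The polynomial $R$ is nonnegative and has no terms of degree less than $4$. For $\theta\in\mathbb S^{q-1}$, the expression
$$\rho^2+r^{-2}R(r\rho\theta)$$
is thus $\rho^2$ plus $r^2\rho^4$ times a polynomial in $(r,\rho,\theta)$ with bounded coefficients. For small $|r|$, its derivative in $\rho$ is at least $\rho$ on $[0,2]$, and it equals $1$ at a unique positive point $\rho(r,\theta)\in[1/2,1]$.

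By the implicit function theorem, $\rho(r,\theta)$ has bounded $r$-derivatives of each fixed order. Uniqueness gives $\rho(0,\theta)=1$ and $\rho(-r,-\theta)=\rho(r,\theta)$. In polar coordinates, for small $r>0$,
$$\int_{\Omega_0(r)}P\,du=r^qH_P(r),\qquad H_P(r)=\int_{\mathbb S^{q-1}}\int_0^{\rho(r,\theta)}P(r\rho\theta)\rho^{q-1}\,d\rho\,d\theta.$$
The function $H_P$ has bounded derivatives near $0$, and the substitution $\theta\mapsto-\theta$ shows that it is even. Also $H_P(0)=g(x)\omega_{q-1}/q$. By Taylor's theorem, $r^qH_P(r)/\omega_q$ has an expansion of the required form.

*Step 3: comparison.* We have $\omega_qV(r)=\int_{\Omega(r)}(g\circ\psi)J\,du$, where $\Omega(r)=\{u:|u|^2+|\varphi(u)|^2\le r^2\}$. By (7.3),
$$\Omega_0(r_-)\subseteq\Omega(r)\subseteq\Omega_0(r_+),\qquad r_\pm^2=r^2\pm cr^{\gamma+2}.$$
The set $\Omega_0(r_+)\setminus\Omega_0(r_-)$ has volume $r_+^qH_1(r_+)-r_-^qH_1(r_-)=O(r^{q+\gamma})$. Together with (7.4), this gives $\omega_qV(r)=r^qH_P(r)+O(r^{q+\gamma})$. ∎

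*Proof of Theorem 7.1.* Assume $\|g\|_{\gamma,x}\le1$. By (7.2), we may also assume $n\ge\gamma$. Fix $e\in\mathbb S^q$, and for integers $0\le i<\gamma/2$ let
$$V_i(r)=\int_{|e-y|\le r}|e-y|^{2i}\,d\mu_q^*(y)=\frac{\omega_{q-1}}{\omega_q}\int_0^r\rho^{q+2i-1}(1-\rho^2/4)^{q/2-1}\,d\rho.$$
On $[0,2]$,
$$V_i(r)=\sum_{i\le j<\gamma/2}c_{ij}r^{q+2j}+O(r^{q+\gamma}),\qquad c_{ii}=\frac{\omega_{q-1}}{(q+2i)\omega_q}.$$
The matrix $(c_{ij})$ is triangular and invertible. Lemma 7.3 therefore yields $b_i=O(1)$, with $b_0=g(x)$, such that
$$\Delta(r):=V(r)-\sum_ib_iV_i(r)=O(r^{q+\gamma}).$$

Put $\kappa(r)=\Phi_n(1-r^2/2)$. On the sphere, $|e-y|^{2i}=(2-2e\cdot y)^i$ has degree $i<n/2$. By Proposition 4.1, $\int\kappa\,dV_i$ equals $1$ for $i=0$ and $0$ otherwise. Hence
$$\mathcal I_n(g)(x)-g(x)=\int_{[0,2]}\kappa\,d\Delta=\kappa(2)\Delta(2)-\int_0^2\kappa'(r)\Delta(r)\,dr.$$
Apply Lemma 7.1 with $w=0$ and $2m>q+\gamma+2$. The right side is bounded by a constant times
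$$n^{q-2m}+n^{q+2}\int_0^\infty\frac{r^{q+\gamma+1}\,dr}{(1+n^2r^2/2)^m}\lesssim n^{-\gamma}.\qquad∎$$

**Remark 7.1.** Let $\mathbb X$ be $C^\infty$ and let $g$ belong to the class $W_\gamma(\mathbb X)$ of [1]. By definition, smooth localizations of $g$, transported to $\mathbb S^q$, are approximated to within $O(2^{-l\gamma})$ by polynomials of degree $<2^l$.

Let $m=\lfloor\gamma\rfloor+1$. Telescoping and Bernstein's derivative inequality bound the derivatives of these polynomials up to order $m$ by $O(2^{l(m-\gamma)})$. Taking $2^l\sim n$ and using a finite partition of unity, we get $g=g_1+g_2$ with $\|g_1\|_{\mathbb X}=O(n^{-\gamma})$ and $\|g_2\|_m=O(n^{m-\gamma})$.

Now apply (7.2) to $g_1$, and Theorem 7.1 with exponent $m$ to $g_2$. This shows that Theorems 7.1 and 5.1 also hold for $W_\gamma(\mathbb X)$, for every $\gamma>0$, with constants that in this remark may depend on $\mathbb X$.

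### 7.3 Discretization

**Theorem 7.2.** *Under the hypotheses of Theorem 5.1(a), with probability at least $1-\delta$,*
$$|F_n(x)-\mathcal I_n(ff_0)(x)|\lesssim\|f_0\|_{\mathbb X}\,n^{-\gamma}.$$
*Under those of Theorem 5.1(b), this holds simultaneously for all $x\in\mathbb X$ with probability at least $1-\delta$. For $\sigma=0$, the factor $\|f_0\|_{\mathbb X}$ may be replaced by its square root.*

*Proof.* Write $\Lambda=\Lambda(n)$ and $W=F_n-\mathbb EF_n$. Note that $\|f_0\|_{\mathbb X}\ge1/A$.

*Step 1: mean and variance.* For $x\in\mathbb X$, the variable $x\cdot\xi$ is standard normal and independent of $(y,z)$. By (4.2),
$$\mathbb E\bigl(z\Phi_n^\sigma(x\cdot\tilde y)\bigr)=\mathcal I_n(ff_0)(x).$$
By (4.3), $\frac65\Lambda(8n)\le20\Lambda$. Jensen's inequality, Lemmas 7.1 and 7.2, and (7.1) then give
$$\mathbb E\,\Phi_n^\sigma(x\cdot\tilde y)^2\le\mathbb E|\Phi_n(x\cdot y+\sigma\zeta)|^2\lesssim\|f_0\|_{\mathbb X}\,n^qe^{20\Lambda}.\tag{7.5}$$
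Since $|v-[v]_K|\le v^2/K$ and $K\sim n^{q+\gamma}e^{20\Lambda}$,
$$|\mathbb EF_n(x)-\mathcal I_n(ff_0)(x)|\lesssim\|f_0\|_{\mathbb X}\,n^{-\gamma}.\tag{7.6}$$
The left side vanishes when $\sigma=0$.

*Step 2: a single point.* Suppose $n^{q+2\gamma}e^{20\Lambda}L\lesssim M$. Proposition 4.2(b) and (7.5) show that
$$|W(x)|\lesssim\|f_0\|_{\mathbb X}^{1/2}n^{-\gamma}\quad\text{with probability at least }1-2e^{-L}.\tag{7.7}$$
Taking $L=\log(2/\delta)$ proves the pointwise assertion.

*Step 3: increments.* For $x,x'\in\mathbb X$, put $x_\theta=\theta x+(1-\theta)x'$. Truncation is $1$-Lipschitz, so the values at $x$ and $x'$ of a summand in (5.1) differ by at most
$$|(x-x')\cdot\tilde y|\int_0^1\mathbb E_{\eta'}\bigl|\Phi_n'\bigl(x_\theta\cdot y+\sigma(x_\theta\cdot\xi+i\eta')\bigr)\bigr|\,d\theta.$$
The first factor has $L^{4q}$ norm $O(|x-x'|)$. In the second, $x_\theta\cdot y\in[-1,1]$, and $x_\theta\cdot\xi$ is centered normal with variance at most $1$. By Lemmas 7.1 and 7.2, its $L^{4q}$ norm is $O(n^{q+2}e^{c\Lambda})$. The inequalities of Hölder and Minkowski give
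$$\|W(x)-W(x')\|_{L^{2q}}\lesssim n^{q+2}e^{c\Lambda}|x-x'|.$$

*Step 4: chaining.* Let $\mathcal C_i\subset\mathbb X$ be a $2^{-i}$-net with $O(2^{iq})$ points. Link each point of $\mathcal C_{i+1}$ to a nearest point of $\mathcal C_i$, and let $D_i$ be the largest absolute increment of $W$ along these links. Bounding the maximum by the $\ell^{2q}$ norm gives $\mathbb ED_i\lesssim n^{q+2}e^{c\Lambda}2^{-i/2}$. Since $W$ is continuous,
$$\|W\|_{\mathbb X}\le\max_{\mathcal C_l}|W|+\sum_{i\ge l}D_i\qquad\text{for every }l\ge0.$$

By Markov's inequality, we can choose $l\lesssim\Lambda+\log(n/\delta)$ so that the sum is at most $n^{-\gamma}$ with probability at least $1-\delta/2$. For this $l$,
$$L:=\log(4|\mathcal C_l|/\delta)\lesssim e^{\Lambda}\log(n/\delta).$$
The hypothesis of Theorem 5.1(b) allows this $L$ in (7.7). A union bound over $\mathcal C_l$, together with (7.6), finishes the proof. ∎

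*Proof of Theorem 5.1.* Combine Theorem 7.2 with Theorem 7.1 for $g=ff_0$. ∎

*Proof of Corollary 5.1.* Since $|\hat f_n-f|\le2$, we may assume that $N$ exceeds a large constant. Then $n\sim N$, and (4.3) gives $n^{q+2\gamma}e^{21\Lambda(n)}\le T/21$. Moreover, $\log(2/\delta)\le2\log(1/\delta)$, and $\log(2n/\delta)\le2\log(1/\delta)$ when $\delta\le1/M$. Thus the relevant part of Theorem 7.2 applies to both $F_n$ and $F_n^1$, with $\delta/2$ in place of $\delta$. We work on the intersection of the two resulting events.

A $\gamma$-regular manifold is $\beta$-regular with comparable constants. Theorem 7.1 with exponent $\beta$ gives
$$F_n^1(x)\ge f_0(x)-cn^{-\beta}\ge1/(2A).$$

Next let $g=(f-f(x))f_0$. In the chart at $x$, we have $f-f(x)=P_1+O(|u|^\gamma)$ and $f_0=P_2+O(|u|^\beta)$, where $P_1,P_2$ are polynomials and $P_1(0)=0$. Since $1+\beta\ge\gamma$, it follows that $g=P_1P_2+O(|u|^\gamma)$, so $\|g\|_{\gamma,x}\lesssim1$. As $g(x)=0$, Theorem 7.1 gives
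$$|F_n(x)-f(x)F_n^1(x)|\le|\mathcal I_n(g)(x)|+cn^{-\gamma}\lesssim n^{-\gamma}.$$
Divide by $F_n^1(x)$. Truncation to $[-1,1]$ does not increase the error. ∎

### 7.4 Lower Bound

Fix $e\in\mathbb S^q$, and let $\nu$ be the distribution of $e\cdot y$ under $\mu_q^*$. Its density is proportional to $(1-t^2)^{q/2-1}$. We first construct a localized function with many vanishing moments.

**Lemma 7.4.** *Let $1\le k\le n$ be integers and $a=(k/n)^2$. There is a function $G$ on $[-1,1]$, supported in $[1-a,1]$, with $G(1)=1$ and*
$$\int t^jG(t)\,d\nu(t)=0\quad(0\le j<k),\qquad\int G^2\,d\nu\lesssim n^{-q}.$$
*Moreover, the function $g(y)=G(e\cdot y)$ on $\mathbb S^q$ satisfies $\|g\|_\gamma\lesssim n^\gamma$.*

*Proof.* Put $m=q+\lceil\gamma\rceil$, $k'=k+m+1$ and $\Psi=\Phi_{8k'}-\Phi_{2k'}$. The multipliers $h(\ell/8k')-h(\ell/2k')$ are nonnegative, vanish for $\ell\le k'$, and equal $1$ for $2k'\le\ell\le4k'$. Hence $\Psi(1)\sim k^q$, and $\Psi$ is $\nu$-orthogonal to all polynomials of degree $\le k'$.

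For $t\in[1-a,1]$, let $v=1-2(1-t)/a\in[-1,1]$ and
$$G(t)=\frac{\Psi(v)}{\Psi(1)}\Bigl(\frac{1+v}2\Bigr)^{m+1}\Bigl(\frac{1+v}{1+t}\Bigr)^{q/2-1}.$$
Set $G=0$ elsewhere. Then $G(1)=1$, and $G(t)\,d\nu(t)$ is a constant multiple of $\Psi(v)(1+v)^{m+1}\,d\nu(v)$. This proves the moment conditions.

The total power of $1+v$ exceeds $m$, so $G\in C^m[-1,1]$. On its support, $1+t\ge1$, $k^2(1-v)=2n^2(1-t)$ and $dv/dt=2n^2/k^2$. Lemma 7.1 and the Leibniz rule give
$$|G^{(j)}(t)|\lesssim n^{2j}\bigl(1+n^2(1-t)\bigr)^{-m},\qquad0\le j\le m.\tag{7.8}$$
The bound on $\int G^2d\nu$ now follows from (7.1) on $\mathbb S^q$.

Finally, let $\psi$ be a chart of $\mathbb S^q$ as in Definition 5.1, and let $t(u)=e\cdot\psi(u)$. This function has bounded derivatives of each fixed order, and
$$|\partial_it|=|(e-\psi)\cdot\partial_i\psi|\lesssim\sqrt{1-t}.$$
A derivative of $G\circ t$ of order $l\le\lceil\gamma\rceil$ is a sum of products of $G^{(j)}(t)$, $j\le l$, with $j$ derivatives of $t$. At least $2j-l$ of these factors are of first order. By (7.8), each product is $O(n^l)$.

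The Taylor polynomial of degree $\lceil\gamma\rceil-1$ thus has coefficients $O(n^\gamma)$. Its remainder is at most a constant times
$$\min\bigl((n|u|)^{\lceil\gamma\rceil-1},(n|u|)^{\lceil\gamma\rceil}\bigr)\le(n|u|)^\gamma.\qquad∎$$

For a suitable $k$, noise suppresses this function by an amount that matches (7.5).

**Lemma 7.5.** *Let $\sigma>0$ and $n\ge1$. Let $t$ have distribution $\nu$ and be independent of $\eta$, and put $w=t+\sigma\eta$. One can choose $k$ in Lemma 7.4 so that $\bar G(w)=\mathbb E(G(t)\mid w)$ satisfies*
$$\mathbb E\,\bar G(w)^2\lesssim n^{-q}e^{-\Lambda(n)/3}.$$

*Proof.* Put $\lambda=a^2/\sigma^2$. We claim that
$$\mathbb E\,\bar G^2\le\min(1,5\lambda/k)^k\int G^2\,d\nu.\tag{7.9}$$
The bound with $1$ is Jensen's inequality, so assume $\lambda\le k$.

Let $\phi$ be the density of $\sigma\eta$, let $p=\nu([1-a,1])$, and let $\bar t$ be the mean of $\nu$ conditioned on $[1-a,1]$. Restricting to this interval and applying Jensen's inequality to the exponential, we get
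$$\int\phi(w-t)\,d\nu(t)\ge p\,e^{-\lambda/2}\phi(w-\bar t).$$
We also have the Gaussian identity
$$\int\frac{\phi(w-t)\phi(w-t')}{\phi(w-\bar t)}\,dw=\exp\Bigl(\frac{(t-\bar t)(t'-\bar t)}{\sigma^2}\Bigr).$$
Expanding the exponential, and using the vanishing moments and the Cauchy–Schwarz inequality, we obtain
$$\begin{aligned}\mathbb E\,\bar G^2&=\int\frac{\bigl(\int G(t)\phi(w-t)\,d\nu(t)\bigr)^2}{\int\phi(w-t)\,d\nu(t)}\,dw\\&\le\frac{e^{\lambda/2}}p\sum_{j\ge k}\frac{\bigl(\int G(t)(t-\bar t)^j\,d\nu\bigr)^2}{j!\,\sigma^{2j}}\le e^{\lambda/2}\sum_{j\ge k}\frac{\lambda^j}{j!}\int G^2\,d\nu.\end{aligned}$$
The last sum is at most $(\lambda/k)^ke^k$, and $e^{3/2}<5$. This proves (7.9).

Now put $b=(\sigma^2n)^{1/3}$, so that $5\lambda/k=5(k/(nb))^3$ and $\Lambda(n)\le nb$. There are three cases.

- If $b\ge3$, take $k=n$. The factor in (7.9) is $(5/b^3)^n\le(1+b)^{-n}=e^{-\Lambda(n)}$.
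- If $3/n\le b<3$, take $k=\lfloor nb/3\rfloor$. The factor is at most $(5/27)^k\le e^{-k}\le e^{1-\Lambda(n)/3}$.
- If $b<3/n$, take $k=1$. The factor is at most $1\le e^{1-\Lambda(n)/3}$. ∎

The last lemma shows that a random subspace is hard to detect.

**Lemma 7.6.** *Let $Q\ge3q^2M\sigma^{-4}$ and $r_1,\dots,r_M\in[0,1]$. Let $\mathcal R$ be a uniformly random $Q\times q$ matrix with orthonormal columns, let $\theta_j$ be uniform on $\mathbb S^{q-1}$, and let $\xi_j'$ be standard Gaussian in $\mathbb R^Q$, all independent. Then the distributions of $(r_j\mathcal R\theta_j+\sigma\xi_j')_{j\le M}$ and $(\sigma\xi_j')_{j\le M}$ are at total variation distance at most $1/4$.*

*Proof.* Let $\mathcal R',\theta_j'$ be independent copies, and put $B=\mathcal R^{\mathsf T}\mathcal R'$. The Gaussian identity above, applied in each coordinate, shows that the $\chi^2$ divergence satisfies
$$1+\chi^2=\mathbb E\exp\Bigl(\sigma^{-2}\sum_jr_j^2\,\theta_j^{\mathsf T}B\theta_j'\Bigr).$$
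Given $B$, the terms of the sum are independent, symmetric, and bounded by the Frobenius norm $\|B\|_F$. Using $\cosh u\le e^{u^2/2}$, and then convexity over the $q^2$ identically distributed entries of $B$, we get
$$1+\chi^2\le\mathbb E\exp\Bigl(\frac{M\|B\|_F^2}{2\sigma^4}\Bigr)\le\mathbb E\exp\Bigl(\frac{q^2MB_{11}^2}{2\sigma^4}\Bigr).$$
The entry $B_{11}$ is distributed as a coordinate of a uniform unit vector in $\mathbb R^Q$. Its even moments are at most those of $\eta/\sqrt Q$. Therefore
$$1+\chi^2\le\Bigl(1-\frac{q^2M}{\sigma^4Q}\Bigr)^{-1/2}\le\sqrt{3/2}<\frac54.$$
The total variation distance is at most $\frac12\sqrt{\chi^2}$. ∎

*Proof of Theorem 5.2.* Rotate so that $x=(1,0,\dots,0)$, and let $n=\lceil3N\rceil\sim N$. Take $G$ from Lemma 7.5, or from Lemma 7.4 with $k=1$ if $\sigma=0$. Put $\epsilon=c_0n^{-\gamma}$, with $c_0$ small enough that $\|\epsilon g\|_\gamma\le1/2$.

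Given $\mathcal R$, define $\tau_{\mathcal R,\pm}$ by
$$y=\bigl(t,\sqrt{1-t^2}\,\mathcal R\theta\bigr),\qquad z\in\{-1,1\},\qquad\mathbb E(z\mid y)=\pm\epsilon G(t),$$
where $t$ has distribution $\nu$ and $\theta$ is independent and uniform on $\mathbb S^{q-1}$. Then $y$ is uniform on an equator through $x$, $\tau_{\mathcal R,\pm}\in\mathcal P_Q$, and $f(x)=\pm\epsilon$.

Let $\mathbf P_\pm$ be the distribution of $\mathcal D$, averaged over a uniform $\mathcal R$. We claim that, for small enough $c_0$,
$$\int\min(d\mathbf P_+,d\mathbf P_-)\ge\tfrac14\delta^{1/5}.\tag{7.10}$$
We use the fact that two distributions on $\{-1,1\}$ with means $\pm u$, $|u|\le1/2$, have Kullback–Leibler divergence $u\log\frac{1+u}{1-u}\le4u^2$.

*Case 1: $\sigma\le n_0^{-2}$.* Here $\Lambda(N)\le1$, so $n^{q+2\gamma}\gtrsim T$. Revealing $\mathcal R$ and the $y_j$ can only increase the divergence. Hence
$$\mathrm{KL}(\mathbf P_+,\mathbf P_-)\le4M\epsilon^2\int G^2\,d\nu\lesssim c_0^2\log(1/\delta).$$
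Proposition 4.2(c) gives (7.10).

*Case 2: $Q\ge3q^2M\sigma^{-4}$.* Write $\tilde y_j=(w_j,Y_j)\in\mathbb R\times\mathbb R^Q$, and let $\mathbf P_\pm'$ be the distribution of $(w_j,z_j)_{j\le M}$. By (4.3), $\Lambda(n)\ge3\Lambda(N)$. Lemma 7.5 and (1.4) give
$$\mathrm{KL}(\mathbf P_+',\mathbf P_-')\le4M\epsilon^2\,\mathbb E\bar G^2\lesssim c_0^2Mn^{-q-2\gamma}e^{-\Lambda(n)/3}\le c_0^2\log(1/\delta).$$
For small $c_0$, Proposition 4.2(c) yields $\int\min(d\mathbf P_+',d\mathbf P_-')\ge\frac12\delta^{1/5}$.

The matrix $\mathcal R$, the $\theta_j$, and the last $Q$ coordinates of the $\xi_j$ are independent of $(t_j,w_j,z_j)_j$. Under either sign, the conditional distribution of $(Y_j)_j$ given $(w_j,z_j)_j$ is therefore a mixture of the distributions in Lemma 7.6, with $r_j=\sqrt{1-t_j^2}$.

Both conditional distributions are thus within $1/4$ of the same Gaussian distribution, and the integral of their minimum is at least $1/2$. It follows that
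$$\int\min(d\mathbf P_+,d\mathbf P_-)\ge\frac12\int\min(d\mathbf P_+',d\mathbf P_-'),$$
which proves (7.10).

To finish, note that the events $\{|\hat f-\epsilon|<\epsilon\}$ and $\{|\hat f+\epsilon|<\epsilon\}$ are disjoint. By (7.10),
$$\mathbf P_+(|\hat f-\epsilon|\ge\epsilon)+\mathbf P_-(|\hat f+\epsilon|\ge\epsilon)\ge\tfrac14\delta^{1/5}.$$
For some sign and some $\mathcal R$, the error is therefore at least $\epsilon\sim N^{-\gamma}$ with probability at least $\frac18\delta^{1/5}$. This exceeds $\delta$ because $\delta\le1/16$. ∎

## 8. Conclusion

The construction of Mhaskar and O'Dowd is optimal at every order of smoothness, with constants independent of the ambient dimension. Since its kernel is a polynomial in one inner product, Gaussian input noise can be removed in closed form, and the resulting method is minimax optimal over all ambient dimensions at every noise level $\sigma\in[0,1]$.

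The results assume that $q$, $\gamma$ and $\sigma$ are known, that the noise is added to points of the sphere, and that the evaluation point is exact. Beyond the small-noise regime, the lower bound requires $Q\ge3q^2M\sigma^{-4}$. The upper bounds hold for smaller $Q$ as well, but we do not claim that they are optimal there.
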